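# How Many Assessment Rules Does Stateful Strategic Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In stateful strategic regression, a principal scores an agent over $T$ rounds while the agent's effort accumulates. Harris, Heidari and Wu showed that her optimal policy may have to vary over time, and asked how the equilibrium depends on the agent's cost of effort. We determine how much this variation can be worth. For linear effort conversion, we give tight bounds on the worst-case ratio between the optimal policy and the best policy with at most $m$ distinct assessment rules. With quadratic costs and long horizons, the ratio is $5/4$ for one rule and $1+\Theta(1/m^2)$ in general. With a fixed effort budget it is infinite for one rule and $\Theta(T/m)$ otherwise. Our main result covers all separable convex costs, where the ratio is
$$\Theta\Big(\frac{\ln T}{m}+\ln\ln\frac{4T}{m}\Big).$$
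One rule loses a factor $\ln T+O(1)$, and $\ln T$ rules lose only $(1+o(1))\ln\ln T$. Progress then stalls: $T^{0.99}$ rules lose the same factor to leading order, and a constant-factor guarantee requires $\Omega(T)$ rules.

## 1 Introduction

Schools, lenders and employers assess the same people repeatedly, and those people plan their effort around the announced criteria. When effort has lasting effects, the criteria of a late round also reward work done early, so an institution may gain by changing its criteria over time. Yet every new rule has to be designed, validated and explained. It is therefore useful to know what an institution gives up by keeping its rules few.

**Dynamic assessment in the stateful model.** Harris, Heidari and Wu [1] formalize repeated assessment as a Stackelberg game. The principal announces a linear scoring rule for each of $T$ rounds. The agent then chooses his efforts, part of which carry over to later rounds. One message of [1] is that time-varying policies can outperform static ones. For quadratic costs and $n$ features, they show that an optimal policy needs at most $n$ distinct rules and can contain that many [1, Appendix G.3]. This concerns exact optimality, and leaves open how large the gain can be. They also leave open how sensitive the equilibrium is to the cost function. We show that the size of the gain depends sharply on that function.

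**Example 1.1.** A teacher divides each week's grade between a quiz and a cumulative exam. Drilling improves the current quiz only. Studying improves the current exam and all later ones. The student has quadratic costs, and the teacher values a unit of drilling at $1$ and a unit of studying at $2/T$.

Grading week $t$ by the quiz elicits one unit of drilling, worth $1$. Grading it by the exam elicits one unit of studying in each of weeks $1,\dots,t$, worth $2t/T$. A fixed grading scheme therefore earns at most $T+1$. Switching from quiz to exam at midterm earns $\sum_t\max\{1,2t/T\}\ge 5T/4$.

**Summary of findings and techniques.** The table gives the worst-case ratio between the optimal utility and the best utility attainable with $m$ distinct rules.

| Agent's cost | One rule | $m\ge2$ rules |
|---|---|---|
| Quadratic, as $T\to\infty$ | $5/4$ | $1+\Theta(1/m^2)$ |
| Separable convex | $\ln T+O(1)$ | $\Theta\big(\frac{\ln T}{m}+\ln\ln\frac{4T}{m}\big)$ |
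| Fixed budget | $\infty$ | $\Theta(T/m)$ |

For power costs with effort elasticity $q\ge1$, we also show that the one-rule ratio is $\frac1{\mathrm e}\ln\min\{q,T\}\pm O(1)$.

The doubly logarithmic term is our main finding, and we determine its leading constant. It arises because each rule both rewards present effort and supplies part of the reward for all earlier effort. A principal with few rules must reuse them, and reusing a specialized rule late can destroy incentives early. We construct instances in which this conflict spans about $\ln\ln(T/m)$ time scales. A sampling argument shows that it can never span more.

### 1.1 Related work

The model of [1] extends the one-round model of Kleinberg and Raghavan [2], which is related to multitask agency [3] and has been studied with several agents [4]. Later work treats delayed and persistent improvement [5] and promotion through a ladder of classifiers [6]. Guruganesh et al. [7] compare dynamic and static contracts against a learning agent, who responds to past contracts, whereas our agent responds to future rules. We know of no earlier approximation bounds for policies with few rules in the stateful model.

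Our question follows the study of simple versus optimal mechanisms and contracts [8, 9] and of menu size [10]. Logarithmic gaps from equal-revenue constructions are familiar in that literature (see, e.g., [11]), and our harmonic lower bound is of this kind. The doubly logarithmic bound needs a different construction.

Several classical ideas enter the proofs. The upper bound uses a Calderón–Zygmund stopping argument, as in Stein's reverse maximal inequality [12]. The lower bound uses random sets of geometrically varying densities, a device known from radio broadcast lower bounds [13], together with Scarf's mean–variance inequality [14]. The upper bound for power costs is a Shtarkov-type sum [15].

## 2 Problem formulation

We use the model of [1] with linear effort conversion. There are $T\ge2$ rounds, $n$ features and $d$ activities. The principal commits to a *policy* $\theta=(\theta_1,\dots,\theta_T)$, where each *rule* $\theta_t$ lies in the probability simplex $\Delta^n$. Intervals of rounds are sets of integers, and $\theta_J$ is the average of the rules over an interval $J$. We write $\mathbf b_i$ for the $i$th basis vector, $y_+=\max\{y,0\}$, and $H_T=\sum_{t\le T}1/t$. All implicit constants are absolute.

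**From efforts to scores.** Activity $j$ has a column $w_j\in\mathbb R^n_+$ in the conversion matrix $W$, a retention rate $\omega_j\ge0$, and a value $\lambda_j\ge0$ to the principal. Let $\Omega=\mathrm{diag}(\omega_j)$. Efforts $e_1,\dots,e_T\in\mathbb R^d_+$ produce features $o_t=W(s_0+\Omega\sum_{i<t}e_i+e_t)$. Up to a term independent of effort, the total score $\sum_t\theta_t^\top o_t$ equals $\sum_{t,j}x_{t,j}e_{t,j}$, where
$$x_{t,j}=w_j^\top\theta_t+\omega_j\sum_{i>t}w_j^\top\theta_i. \tag{1}$$
We call $x_{t,j}$ the *incentive* for activity $j$ in round $t$.

**Utilities and costs.** The agent maximizes his total score minus $\sum_tC(e_t)$, breaking ties in the principal's favor. By (1), his problem separates across rounds. The principal receives $U(\theta)=\sum_{t,j}\lambda_je_{t,j}$. We consider four classes of costs.

- *Fixed budget*, the main model of [1]: $C(e)=0$ if $\|e\|_1\le1$, and $C(e)=\infty$ otherwise.
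- *Quadratic*, the alternative model of [1]: $C(e)=\frac12\|e\|_2^2$, so $e_{t,j}=x_{t,j}$.
- *Power*, with elasticity $q\ge1$: $C(e)=\sum_je_j^{1+1/q}/(1+1/q)$, so $e_{t,j}=x_{t,j}^q$.
- *Separable convex*: $C(e)=\sum_jc_j(e_j)$. Each $c_j:\mathbb R_+\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, with $c_j(0)=0$ and $c_j(y)/y\to\infty$.

**Definition 2.1 (Value of dynamic assessment).** For $1\le m\le T$, let $\mathrm{OPT}_m$ be the supremum of $U$ over policies with at most $m$ distinct rules, and let $\mathrm{OPT}=\mathrm{OPT}_T$. For a class of costs, $\Gamma_m(T)$ is the supremum of $\mathrm{OPT}/\mathrm{OPT}_m$ over all $T$-round instances in the class with $\mathrm{OPT}>0$.

An $m$-rule policy may switch among its rules as often as it likes. A one-rule policy is *static*. Our upper bounds allow all retention rates, and our lower bounds use only rates in $[0,1]$.

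## 3 Quadratic costs and fixed budgets

The two cost models of [1] lie at opposite extremes. Under quadratic costs, Example 1.1 is asymptotically the worst case for static policies.

**Proposition 3.1 (Quadratic costs).** For quadratic costs,
$$1+\frac1{16}\Big(\frac1{m^2}-\frac1{T^2}\Big)\le\Gamma_m(T)\le1+\frac{\lceil T/m\rceil^2}{4T(T-1)},\qquad\text{and}\qquad\lim_{T\to\infty}\Gamma_1(T)=\frac54 .$$

**Proposition 3.2 (Fixed budget).** For a fixed budget, $\Gamma_1(T)=\infty$, and $T/m\le\Gamma_m(T)\le T/\lfloor m/2\rfloor$ for $m\ge2$. The lower bounds hold with $n=d=2$.

Both proofs are in Appendix A. In particular, the bound of $n$ rules from [1] has no analogue under a fixed budget, where two features can require $T$ rules.

## 4 Separable convex costs

**Theorem 4.1 (Main theorem).** For separable convex costs and all $1\le m\le T$,
$$\Gamma_m(T)=\Theta\Big(\frac{\ln T}m+\ln\ln\frac{4T}m\Big).$$
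Moreover, $H_T\le\Gamma_1(T)\le H_T+54$. If $m\ge\ln T$ and $T/m\to\infty$, then $\Gamma_m(T)=(1+o(1))\ln\ln(T/m)$.

This follows from Theorems 4.2 and 4.3 below and the trivial bound $\Gamma_m(T)\ge1$.

### 4.1 Logarithmically many rules lose a doubly logarithmic factor

**Theorem 4.2 (Upper bounds).** For separable convex costs, $\Gamma_1(T)\le H_T+54$ and
$$\Gamma_m(T)\le\ln\ln\frac{4T}m+O\Big(1+\frac{\ln T}m\Big).$$

*Proof sketch.* Effort is a mixture of step functions of the incentive, so it suffices to count the rounds in which an incentive reaches a threshold. Let $L\approx\ln(T/m)$. Static policies account for the rounds after $T/L$, at a loss of $\ln L+O(1)$.

For the earlier rounds, we sample rules from each dyadic time scale and replay them somewhat ahead of their original time. This can fail if the incentive depends on a few exceptional future rules that the sample misses. In that case, a stopping argument shows that static averages over dyadic intervals perform well instead. See Appendix B for the full proof.

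The proof turns any policy into a random $m$-rule policy that meets the bound in expectation. The transformation needs no knowledge of $W$, the retention rates, the values or the costs.

### 4.2 How many rules are necessary for a constant factor?

**Theorem 4.3 (Lower bounds).** For separable convex costs, $\Gamma_m(T)\ge H_T/m$. If $T/m$ exceeds an absolute constant, then also
$$\Gamma_m(T)\ge\ln\ln\frac Tm-O\Big(\ln\ln\ln\frac Tm\Big).$$
Each instance has $n=T$ features and polynomially many activities. All its activities share one retention rate and one cost function, namely $c(y)=y$ on $[0,1]$ and $c(y)=\infty$ beyond.

*Proof sketch.* For the second bound, the good policy assesses a different feature in every round. We group the rounds into blocks of geometrically growing length. An activity associated with a block is worthwhile only if the current rule concentrates on features of that block and nearly all future weight rewards the activity at the average rate.

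Outside its block, the activity affects a sparse random set of features. Future weight that is spread out earns the average rate, while weight concentrated on few features earns nothing. An $m$-rule policy that serves one block therefore spoils the earlier ones. The density of the random set ranges over $\Theta(\ln(T/m))$ scales, so no rule can profit much from fluctuations. See Appendix C for the full proof.

**Remark 4.4 (A class of students with fixed budgets).** Consider a fixed-budget agent with two activities. One is valued, with column $w$ and rate $\omega$. The other is worthless, does not accumulate, and raises every feature by $\tau$. This agent chooses the valued activity exactly when its incentive is at least $\tau$. Our proofs work with precisely these threshold responses. Theorem 4.1 therefore also holds for weighted populations of such fixed-budget agents facing a common policy.

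### 4.3 From quadratic to threshold responses

Power costs connect the constant ratio of Proposition 3.1 to logarithmic growth.

**Theorem 4.5 (Power costs).** For power costs with elasticity $q\ge1$,
$$\Gamma_1(T)=\frac1{\mathrm e}\ln\min\{q,T\}\pm O(1).$$

*Proof sketch.* Under a static rule, effort in an activity decays roughly exponentially over time, at a speed $\beta=O(q/T)$ set by its retention rate. Round $t$ receives a share of about $\beta\mathrm e^{-\beta t}\le1/(\mathrm et)$. A dynamic policy can serve in each round the activity whose share there is largest, and Jensen's inequality shows that it can do little more. See Appendix D.

## 5 Concluding discussion

We determined how much a principal can gain by varying her assessment rules. A constant fraction of the optimum needs one rule under quadratic costs, but linearly many under general separable costs. In the latter case, logarithmically many rules already come within a doubly logarithmic factor. Several questions remain.

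**Few features.** Theorem 4.3 uses $T$ features. We do not know the tight bound as a joint function of $n$, $m$ and $T$.

**Lower-order terms.** For $m\ge\ln T$, our bounds differ by $O(\ln\ln\ln(T/m))$. We have not optimized the constants, and the doubly logarithmic lower bound takes effect only at very long horizons.

**Concave conversion.** Our arguments rely on (1). With diminishing returns the agent's problem no longer separates across rounds, and the value of dynamic assessment is open.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 3.1

By (1), $U(\theta)=\sum_t(\alpha+(t-1)\beta)^\top\theta_t$, where $\alpha=\sum_j\lambda_jw_j$ and $\beta=\sum_j\lambda_j\omega_jw_j$ are nonnegative vectors.

**Upper bound.** Let $\beta^*=\max_i\beta_i$. The corresponding basis rule gives $\mathrm{OPT}_m\ge\beta^*T(T-1)/2$.

For each real $t$, choose a feature $i(t)$ maximizing $\alpha_i+(t-1)\beta_i$. Its slope $\sigma(t)=\beta_{i(t)}$ is nondecreasing in $t$. Split the rounds into at most $m$ intervals of at most $B=\lceil T/m\rceil$ rounds. On an interval $[t_1,t_2]$ with midpoint $t_0$, play $\mathbf b_{i(t_0)}$. Round $t$ then loses at most $(\sigma(t)-\sigma(t_0))(t-t_0)$ against the optimum.

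The distances $|t-t_0|$ on either side of $t_0$ sum to at most $B^2/8$. So the interval loses at most $(\sigma(t_2)-\sigma(t_1))B^2/8$, and all intervals together lose at most $\beta^*B^2/8$. Dividing by the lower bound on $\mathrm{OPT}_m$ gives the claim. With Example 1.1, this also gives the limit $5/4$.

**Lower bound.** Take $n=d=T$, $W=I$ and $v_i=(i-1)/T$. Set $\lambda_i=(1-v_i^2)/2$ and $\omega_i=v_i/(T\lambda_i)\le1$. Playing $\mathbf b_i$ in round $t$ contributes
$$\tfrac12(1+v_t^2)-\tfrac12(v_t-v_i)^2 .$$
Hence $\mathrm{OPT}=\sum_t(1+v_t^2)/2\le2T/3$. By linearity, some best $m$-rule policy uses only basis vectors. Any $B$ rounds sharing a basis vector lose at least $(B^3-B)/(24T^2)$. By convexity, the total loss is at least $\frac T{24}(m^{-2}-T^{-2})$. Dividing by $2T/3$ finishes the proof. ∎

### A.2 Proof of Proposition 3.2

**Upper bound.** Given a policy, keep the rules of its $\lfloor m/2\rfloor$ most valuable rounds. Replace the rules in the gap after each kept round by their average. Before the first kept round, use that round's rule. This policy has at most $m$ rules, and by (1) all incentives in the kept rounds are unchanged.

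**Lower bounds.** In both examples $\lambda=(1,0)$.

First let $w_1=(0,1)$, $\omega_1=1$, $w_2=(\frac12,T+1)$ and $\omega_2=0$. A static rule $(1-y,y)$ gives $x_{t,1}\le Ty<x_{t,2}$, so $\mathrm{OPT}_1=0$. Playing $\mathbf b_1$ before round $T$ and $\mathbf b_2$ in round $T$ earns $T-1$.

Next let $w_2=(1,3^{1-T})$, $\omega_2=1$, $w_1=\frac32w_2$ and $\omega_1=0$. Put $y_t=w_2^\top\theta_t\in[3^{1-T},1]$. The agent chooses activity 1 exactly when $y_t/2\ge\sum_{i>t}y_i$. This holds in every round if $y_t=3^{1-t}$. It fails whenever the current rule is used again later. Thus $\mathrm{OPT}=T$ and $\mathrm{OPT}_m\le m$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Reduction to threshold tests

A *test* is a triple $(w,\omega,\tau)$ with nonnegative entries. A policy *passes* it in round $t$ if $w^\top\theta_t+\omega\sum_{i>t}w^\top\theta_i\ge\tau$.

Given the tie-breaking rule, we may take the effort in activity $j$ at incentive $x\ge0$ to be the largest maximizer of $xy-c_j(y)$. This is a finite, nondecreasing, right-continuous function of $x$. It therefore equals $\nu_j([0,x])$ for some measure $\nu_j$, and
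$$U(\theta)=\sum_j\lambda_j\int\#\{t:\theta\text{ passes }(w_j,\omega_j,\tau)\text{ in round }t\}\,d\nu_j(\tau). \tag{2}$$

Fix a policy $\theta$. A *portfolio* is a finite list of policies with nonnegative weights, and its *mass* is the total weight. On a given test, an entry *earns* its weight times its number of passes.

Suppose that one portfolio of $m$-rule policies earns, on every test, at least the number of passes of $\theta$. Then (2) gives $U(\theta)\le\text{mass}\cdot\mathrm{OPT}_m$. We build such portfolios from $\theta$ and $m$ alone. They have mass at least $1$, which handles $\tau=0$.

For the analysis, fix a test with $\tau>0$ and write
$$u_i=w^\top\theta_i,\qquad u_J=w^\top\theta_J,\qquad z_t=\frac{\tau}{1+\omega(T-t)},\qquad N(u)=\#\{t:z_t\le u\}.$$
The sequence $z_t$ is nondecreasing. A static rule $y$ passes in exactly $N(w^\top y)$ rounds. The policy $\theta$ passes in round $t$ exactly when
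$$(u_t-z_t)+\omega\sum_{i>t}(u_i-z_t)\ge0. \tag{3}$$

Call a passing round *direct* if $u_t\ge z_t$, and *deferred* otherwise. A direct round has $N(u_t)\ge t$, so weight $1/t$ on the static rule $\theta_t$ earns at least $1$. A deferred round has $\omega>0$, $t<T$ and $u_{(t,T]}>z_t$.

### B.2 Static policies

**Lemma B.1.** There is a portfolio of static policies, of mass at most $54$, that on every test earns at least the number of deferred rounds.

*Proof.* Let $R$ be the power of two in $(T/4,T/2]$. Let $t^+$ denote the least power of two greater than $t$. The portfolio has three parts:

- (a) weight $1/t$ on $\theta_{(t,T]}$, for $t=1$ and for $R\le t<T$;
- (b) weight $48/T$ on $\theta_{(t,t^+]}$, for $2\le t<R$;
- (c) weight $2$ on $\theta_{(R,T]}$, and weight $48|J|/T$ on $\theta_J$ for each $J=(2^k,2^{k+1}]\subseteq(1,R]$.

The mass is at most $4+24+26=54$. For a deferred round with $t=1$ or $t\ge R$, its own entry in (a) earns at least $1$.

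We claim that for every other deferred round $t$, either its own entry in (b) earns at least $1$, or part (c) earns at least $t$. This proves the lemma, because the number of rounds of the second kind is at most the largest of them.

Let $\gamma=z_2-z_1>0$. The increments
$$z_{s+1}-z_s=\frac{\omega\tau}{(1+\omega(T-s))(1+\omega(T-s-1))}$$
are at least $\gamma$, and they are at most $4\gamma$ for $s\le T/2$. Consequently
$$N(z_t+y)\ge\min\{T/2,\ y/(4\gamma)\}\qquad\text{for }y\ge0. \tag{4}$$

If $u_{(R,T]}\ge z_{\lceil t/2\rceil}$, the first entry of (c) earns at least $t$. Otherwise
$$\sum_{i>R}(z_t-u_i)\ge\frac T2\lfloor t/2\rfloor\gamma\ge\frac{Tt\gamma}6 .$$
Since $t$ is deferred, it follows that $\sum_{t<i\le R}(u_i-z_t)\ge Tt\gamma/6$.

Suppose $(t,t^+]$ contributes at least $Tt\gamma/12$ to this sum. It has at most $t$ rounds, so $u_{(t,t^+]}\ge z_t+T\gamma/12$. By (4), the entry for $t$ in (b) earns at least $1$.

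If not, the intervals $J=(2^k,2^{k+1}]$ that partition $(t^+,R]$ satisfy $\sum_J|J|(u_J-z_t)_+\ge Tt\gamma/12$. Each has $|J|>t$. By (4), their entries in (c) earn at least
$$48\sum_J\min\Big\{\frac{|J|}2,\ \frac{|J|(u_J-z_t)_+}{4\gamma T}\Big\}\ge48\min\Big\{\frac t2,\frac t{48}\Big\}=t.\qquad∎$$

Adding weight $1/t$ on each static rule $\theta_t$ accounts for the direct rounds. This proves $\Gamma_1(T)\le H_T+54$. It also proves the second bound of Theorem 4.2 for $m\le16$.

### B.3 The portfolio for $m\ge17$

Set
$$L=\Big\lceil\log_2\frac{68T}m\Big\rceil,\qquad M=\Big\lceil\frac m{34L}\Big\rceil,\qquad h=\Big\lfloor\log_2\frac T{LM}\Big\rfloor,\qquad P=2^hM .$$
Then $L\ge7$, $h+1\le L$ and $T/(2L)<P\le T/L$. Either $M=1$ or $M\le m/(17L)$. In both cases $16M+1\le m$.

We begin with three parts.

1. The portfolio of Lemma B.1, which accounts for all deferred rounds.
2. Weight $1/t$ on the static rule $\theta_t$ for each $t>P$. This accounts for the direct rounds after $P$, and has mass at most $1+\ln(2L)$.
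3. Weight $1$ on the policy that follows $\theta$ for $16M$ rounds and then repeats $\theta_{(16M,T]}$. It preserves every pass in the first $16M$ rounds.

If $h\le4$ we are done. Otherwise the direct rounds in $(16M,P]$ remain.

A *dyadic interval* is an interval $((k-1)2^aM,\ k2^aM]\subseteq[1,P]$ with integers $k\ge1$ and $0\le a\le h$. Those with $a=0$ are called *bundles*. For each *scale* $\ell=4,\dots,h-1$, let
$$I_\ell=(2^\ell M,\ 2^{\ell+1}M],\qquad V_\ell=(2^{\ell-2}M,\ 2^{\ell-1}M].$$

The *replay policy* is the following random policy. Select a uniformly random set of $\min\{h-4,\lfloor(m-1)/M\rfloor\}$ scales. For each selected $\ell$, independently draw a uniform bundle $B_\ell\subseteq I_\ell$, and play each of its $M$ rules $2^{\ell-2}$ times during $V_\ell$. In all other rounds play $\theta_{(P,T]}$.

This policy has at most $m$ rules. Each scale is selected with probability at least $p=\min\{1,(m-1)/L\}$. (If $M\ge2$, all scales are selected.) We add three more parts.

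4. Weight $8/(Lt)$ on the static rule $\theta_t$ for $16M<t\le P$. The mass is at most $8$.
5. Weight $256|J|/T$ on the static rule $\theta_J$ for every dyadic interval $J$. The mass is $256(h+1)P/T\le256$.
6. Mass $6/p$, distributed according to the law of the replay policy.

The total mass is $\ln L+O(1+L/m)$, which is within the claimed bound.

### B.4 Parts 4–6 account for the remaining rounds

Fix a direct round $t\in I_\ell$. Let $\psi(y)=\min\{1,(y-1)_+\}$ and
$$Q_t=\sum_{J\text{ dyadic}}|J|\,\psi(u_J/z_t).$$

**Case 1: $N(u_t)\ge Lt/8$.** The entry for $t$ in part 4 earns at least $1$.

**Case 2: $Q_t\ge t/64$.** For $y\ge1$, every round $s$ with $T-s\ge(T-t)/y$ has $z_s\le yz_t$. Since $1\le t\le T/2$,
$$N(yz_t)\ge\lfloor t+(T-t)(1-1/y)\rfloor\ge\tfrac T4\,\psi(y).$$
So part 5 earns at least $64Q_t\ge t$. Applying this to the largest round in Case 2 accounts for all such rounds together.

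**Case 3: neither condition holds.** We show that the replayed copies of $\theta_t$ are likely to pass.

Define the *shortfall* of a rule $y$ as $1-w^\top y/z_t$, which is at most $1$. Write $f_i$ and $f_J$ for the shortfalls of $\theta_i$ and $\theta_J$, and let $D=\sum_{i>t}f_i$. The incentive under $\theta$ in round $t$ is $u_t+\omega z_t(T-t-D)$. Suppose another policy plays $\theta_t$ in round $r$, and its later rules have total shortfall $D'$. It passes in round $r$ provided that
$$D'\le D+t-r. \tag{5}$$

*Step 1: the original shortfall is bounded.* Let $s=N(u_t)+1$. Since $t\le N(u_t)<Lt/8\le T/8$, we have $t<s\le T$ and $z_t\le u_t<z_s$. In particular $\omega>0$. By (3),
$$\omega D\le\frac{u_t}{z_t}-1<\frac{z_s}{z_t}-1\le\omega(s-t).$$
Hence $D\le Lt/8$.

*Step 2: the bundles have little surplus.* Let $E=\sum_BM(-f_B)_+$, summed over all bundles. We claim that $E\le4Q_t$.

Since $Q_t<P$, we have $u_{[1,P]}<2z_t$. Consider the maximal dyadic intervals $J$ with $u_J\ge2z_t$. Each has a parent with average below $2z_t$, so $u_J<4z_t$ by nonnegativity. The bundles inside $J$ therefore contribute at most $|J|u_J/z_t\le4|J|\psi(u_J/z_t)$ to $E$. A bundle $B$ outside all these intervals has $u_B<2z_t$, and contributes exactly $M\psi(u_B/z_t)$. Summing proves the claim, so $E\le t/16$.

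*Step 3: the default rule does little harm.* Let
$$F=\sum_{\text{bundles }B\subseteq(t,P]}M(f_B)_+,\qquad G=\sum_{i>P}f_i .$$
Let $B_0$ be the bundle containing $t$. Its rounds after $t$ have total shortfall at least $-Mu_{B_0}/z_t\ge-M-M(-f_{B_0})_+$. Since $M<t/16$,
$$D\ge F+G-E-M\ge F+G-t/8. \tag{6}$$
With Step 1, this gives $G\le(L+1)t/8$. Therefore
$$P\,(f_{(P,T]})_+=\frac{P}{T-P}\,G_+\le\frac{(L+1)t}{8(L-1)}\le\frac t6. \tag{7}$$

*Step 4: sampling.* Condition on the event that scale $\ell$ is selected and $t\in B_\ell$. This event has probability at least $p2^{-\ell}$. Let
$$X=\sum_{\text{selected }k>\ell}|V_k|\,(f_{B_k})_+ .$$
Since $|V_k|=|I_k|/4$, the conditional expectation of $X$ is at most $F/4$. So $X\le F$ with conditional probability at least $3/4$.

When this happens, take any round $r\in V_\ell$ that replays $\theta_t$. The rest of $V_\ell$ has shortfall at most $t/2-r$. The later selected windows contribute at most $X$. The other rounds up to $P$ contribute at most $t/6$, by (7). The rounds after $P$ contribute $G$. By (6),
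$$D'\le\frac t2-r+F+\frac t6+G\le D+t-r .$$
Thus (5) holds for all $2^{\ell-2}$ copies of $\theta_t$. In part 6 these copies earn at least
$$\frac6p\cdot p2^{-\ell}\cdot\frac34\cdot2^{\ell-2}>1 .$$
Copies of different original rounds occupy different rounds of the replay policy, so these earnings add. Every pass of $\theta$ is now accounted for. ∎

## Appendix C. Proof of Theorem 4.3

A test $(w,\omega,\tau)$ with $\tau>0$ is realized by an activity with column $w/\tau$, rate $\omega$ and the cost function in the theorem. Its effort is $1$ in passing rounds and $0$ otherwise. It therefore suffices to specify tests and their values.

### C.1 The harmonic bound

Take $n=T$ and $\omega=1/(3T^2)$. For $s=1,\dots,T$, test $s$ has weight $1$ on feature $s$ and weight $1-1/T$ on every other feature. Its threshold is $\tau_s=1+\omega(T-s)(1-1/T)$, and its value is $1/s$. The policy $\theta_t=\mathbf b_t$ passes test $s$ in round $s$, so $\mathrm{OPT}\ge H_T$.

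If any policy passes test $s$ in round $r$, then
$$1-\frac{1-\theta_{r,s}}T+\omega(T-r)\ge\tau_s .$$
Since $\tau_s\ge1$, this forces $\theta_{r,s}\ge2/3$. It also forces $T-r\ge(T-s)(1-1/T)>T-s-1$, that is, $r\le s$. So each distinct rule serves at most one test $s$, for at most $s$ rounds. Hence $\mathrm{OPT}_m\le m$. ∎

### C.2 No rule gains much from noise of unknown sparsity

**Lemma C.1.** Let $\rho$ be uniform on a set of $L$ consecutive powers of $1/2$ in $(0,1]$. Given $\rho$, let $\xi_1,\dots,\xi_n$ be pairwise independent, each equal to $1/\rho$ with probability $\rho$ and to $0$ otherwise. For every $y\in\mathbb R^n_+$ with $\|y\|_1\le1$,
$$\mathbb E\min\Big\{1,\Big(\sum_iy_i(\xi_i-1)\Big)_+\Big\}\le\frac{3+\ln(L+1)}L .$$

*Proof.* We bound the sum of the $L$ conditional expectations. For fixed $\rho$, put
$$a=\sum_{y_i>\rho}y_i,\qquad v=\sum_{y_i\le\rho}\frac{y_i^2}\rho,\qquad\Phi(\rho)=\frac1L+\sum_iy_i\min\Big\{1,\frac{y_i}\rho\Big\}=\frac1L+a+v .$$

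The probability that $\xi_i\ne0$ for some $i$ with $y_i>\rho$ is at most $\rho\cdot\#\{i:y_i>\rho\}$. Summed over $\rho$, this is at most $\sum_i2y_i\le2$.

Outside that event, $\sum_iy_i(\xi_i-1)=Y-a$, where $Y=\sum_{y_i\le\rho}y_i(\xi_i-1)$. Given only $\rho$, the variable $Y$ has mean zero and variance at most $v\le1$. With $b=a+1/L$,
$$\mathbb E(Y-a)_+-\frac1L\le\mathbb E(Y-b)_+=\frac{\mathbb E|Y-b|-b}2\le\frac{\sqrt{v+b^2}-b}2\le\frac v{2(\sqrt v+b)}\le\frac v{2\Phi(\rho)} .$$
Since $\Phi(\rho)-\Phi(2\rho)\ge v/2$, the last term is at most $\ln\big(\Phi(\rho)/\Phi(2\rho)\big)$. These logarithms telescope. Because $1/L\le\Phi\le1+1/L$, their sum is at most $\ln(L+1)$. The total is thus at most $2+1+\ln(L+1)$. ∎

### C.3 The construction

Let $L=\lfloor\frac12\log_2(T/m)\rfloor$, which we assume is sufficiently large. Let $\eta$ be the power of $1/2$ in $\big(\frac1{2\ln L},\frac1{\ln L}\big]$. The endpoints of $[L^3/T,\ 1/(mL^3)]$ have ratio at least $4^L/L^6\ge2^L$. So this interval contains a set $\mathcal R$ of $L$ consecutive powers of $1/2$.

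Take $n=T$ features, indexed like the rounds, and let $\omega=\eta^2/(2T)$. Define
$$s_k=(1+\eta)^k\,\frac T{L\eta^7},$$
and let $K$ be the largest index with $s_K\le T$. For $k=1,\dots,K$, *block* $k$ is the set $I_k$ of integers in $(s_{k-1},s_k]$.

When discussing block $k$, write $s=s_k$ and $\delta=\eta s/T$. Its threshold is
$$\tau_k=1+\delta+\omega\big(T-(1+\eta)s\big)>0 .$$
Block $k$ has a random column $w$. Draw $\rho$ uniformly from $\mathcal R$. Given $\rho$, the coordinates are pairwise independent with the following laws.

- For $i\notin I_k$, $w_i=1/\rho$ with probability $\rho$, and $w_i=0$ otherwise.
- For $i\in I_k$, $w_i=1+\delta$ with probability $1-\eta$, and $w_i=1+\delta-s/T$ otherwise.

Every coordinate is nonnegative and has mean $1$. Its variance is at most $1$ inside the block and at most $1/\rho$ outside.

For each block and each outcome $w$, include the test $(w,\omega,\tau_k)$ with value $\Pr[w]/s_k$. The resulting instance is deterministic, and
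$$U(\theta)=\sum_{k=1}^K\frac1{s_k}\sum_{r=1}^T\Pr\big[\theta\text{ passes }(w,\omega,\tau_k)\text{ in round }r\big]. \tag{8}$$

Both $\rho$ and $\eta$ are powers of $1/2$ that are at least $1/T$. Random affine functions over a binary field of size in $[T,2T)$ therefore provide the required pairwise independence. This uses at most $4T^2$ outcomes for each $\rho$ and $k$, so the number of activities is polynomial in $T$.

### C.4 A policy with $T$ rules earns nearly $\ln L$

Play $\theta_t=\mathbf b_t$. A round $t\in I_k$ passes the random test of block $k$ if $w_t=1+\delta$ and $\sum_{i>t}w_i\ge T-t-\eta s$. The first condition fails with probability $\eta$. By Chebyshev's inequality given $\rho$, the second fails with probability at most
$$\frac T{\rho\eta^2s^2}\le\frac1L,$$
since $\rho\ge L^3/T$ and $\eta s\ge T/L$. Also $s_k\le(1+\eta)t$. Hence
$$\mathrm{OPT}\ge\frac{1-\eta-1/L}{1+\eta}\sum_{s_0<t\le s_K}\frac1t\ge(1-3\eta)\big(\ln(L\eta^7)-O(1)\big)=\ln L-O(\ln\ln L). \tag{9}$$

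### C.5 Every policy with $m$ rules earns at most $1+O(\eta)$

Fix an $m$-rule policy $\theta$. Let $S$ be the set of features that receive weight above $1/L^2$ in at least one of its rules. Then $|S|\le mL^2$. Any average $y$ of the policy's rules has $y_i\le1/L^2$ for $i\notin S$. For a set $A$ of features, write $y(A)=\sum_{i\in A}y_i$.

**Fluctuations are small.** Fix a block $k$. For any such average $y$, define
$$Z(y)=\big(w^\top y-1-\delta\,y(S\cap I_k)+y(S\setminus I_k)\big)_+ .$$
We claim that
$$\mathbb E\min\{1,Z(y)\}\le\varepsilon:=\frac{5+\ln(L+1)}L. \tag{10}$$
Split $w^\top y-1=\sum_iy_i(w_i-1)$ into four sums.

- The sum over $S\cap I_k$ is at most $\delta\,y(S\cap I_k)$.
- The sum over $S\setminus I_k$ equals $-y(S\setminus I_k)$, except with probability at most $|S|\max\mathcal R\le1/L$.
- The sum over $I_k\setminus S$ has expected absolute value at most $(\sum_{i\notin S}y_i^2)^{1/2}\le1/L$.
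- Lemma C.1 applies to the sum over the remaining features.

The function $x\mapsto\min\{1,x_+\}$ is nondecreasing and subadditive, so (10) follows.

**What a pass requires.** Let
$$\mu_r=\theta_r(S\cap I_k),\qquad D_r=\sum_{i>r}\theta_i(S\setminus I_k).$$
Write $Z_r=Z(\theta_r)$ and $Z_r'=Z(\theta_{(r,T]})$, with $Z_T'=0$. The incentive in round $r$ is at most
$$1+\delta\mu_r+Z_r+\omega\big(T-r+\delta T-D_r+TZ'_r\big).$$
We have $\delta T=\eta s$, $\delta/\omega=2s/\eta$ and $\omega T\le1$. So a pass in round $r$ requires
$$Z_r+Z'_r\ge\omega\Big[\frac{2s}\eta(1-\mu_r)+r+D_r-(1+2\eta)s\Big]. \tag{11}$$

Say that round $r$ is *devoted* to block $k$ if
$$\mu_r\ge1-\eta\qquad\text{and}\qquad r+D_r\le(1+3\eta)s_k .$$
This property depends on the policy and the block, and not on $w$. We split the terms $(k,r)$ of (8) accordingly.

**Terms that are not devoted.** If $\mu_r<1-\eta$, the bracket in (11) is at least $r+(1-2\eta)s$. If $r+D_r>(1+3\eta)s$, it is at least $\max\{\eta s,\ r-\frac32s\}$. In both cases it is at least $\eta(r+s)/4$; in the second case, consider $r\le3s$ and $r>3s$ separately.

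A pass therefore forces $Z_r$ or $Z'_r$ to be at least $\eta^3(r+s)/(16T)$, a number below $1$. By (10) and Markov's inequality, a pass has probability at most
$$\frac{32\,\varepsilon T}{\eta^3(r+s)} .$$
Now $\sum_r1/(r+s)\le\ln(1+T/s)\le\ln(1+L)$, and $\sum_k1/s_k\le1/(\eta s_0)=L\eta^6/T$. So these terms contribute at most
$$32\,\varepsilon L\,\eta^3\ln(1+L)=O(\eta^3\ln^2L)=O(\eta).$$

**Devoted terms.** The blocks are disjoint and $\eta<1/2$, so each round is devoted to at most one block. Let $A$ be the set of all devoted rounds, and suppose it is nonempty.

Take a block $k$ that has a devoted round, and let $r$ be its last one. Every later round in $A$ is devoted to another block, and so adds at least $1-\eta$ to $D_r$. At most $r$ rounds of $A$ are not later than $r$. Thus
$$(1-\eta)|A|\le r+D_r\le(1+3\eta)s_k .$$
Each of the $|A|$ devoted terms is therefore at most $1/s_k\le\frac{1+3\eta}{(1-\eta)|A|}$. Together they contribute at most $1+O(\eta)$.

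We conclude that $\mathrm{OPT}_m\le1+O(1/\ln L)$. With (9), this gives $\mathrm{OPT}/\mathrm{OPT}_m\ge\ln L-O(\ln\ln L)$. Since $\ln L=\ln\ln(T/m)-O(1)$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4.5

For an activity with column $w$ and rate $\omega$, write $u_i=w^\top\theta_i$ and let $x_t$ be its incentive. Put $g_t=1+\omega(T-t)$ and $G=\sum_tg_t^q$. A static rule $y$ elicits total effort $G\,(w^\top y)^q$ in this activity.

### D.1 Upper bound

By Jensen's inequality, $x_t^q\le g_t^{q-1}\big(u_t^q+\omega\sum_{i>t}u_i^q\big)$. Since $g_i\ge1$,
$$\sum_tx_t^q\le\sum_iGu_i^q\Big(\frac{g_i^q}G+\frac{\omega\sum_tg_t^{q-1}}G\Big). \tag{12}$$
Chebyshev's sum inequality gives $G\ge\big(1+\omega\frac{T-1}2\big)\sum_tg_t^{q-1}$. So the second fraction in (12) is at most $2/(T-1)$.

For the first fraction, let $\kappa=\omega/g_1\le1/(T-1)$, so that $g_i/g_1=1-\kappa(i-1)$. If $\kappa>0$, put $\beta=(q+1)\kappa$. Then
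$$\frac G{g_1^q}\ge\int_0^{T-1}(1-\kappa s)^q\,ds\ge\frac{1-\mathrm e^{-\beta(T-1)}}\beta .$$
The inequality $y/(1-\mathrm e^{-y})\le1+y$ now gives $g_1^q/G\le q\kappa+2/(T-1)$. This also holds when $\kappa=0$. For $i\ge2$ we obtain
$$\frac{g_i^q}G\le q\kappa\,\mathrm e^{-q\kappa(i-1)}+\frac2{T-1}\le\min\Big\{\frac q{T-1},\frac1{\mathrm e(i-1)}\Big\}+\frac2{T-1}.$$
For $i=1$ the fraction is at most $1$.

The factor in parentheses in (12) is thus bounded by a number $\pi_i$ that does not depend on the activity. Splitting the sum at $i-1=(T-1)/q$ gives $\sum_i\pi_i\le\frac1{\mathrm e}\ln\min\{q,T\}+O(1)$. The quantity $Gu_i^q$ is the total effort under the static rule $\theta_i$. Multiplying (12) by each activity's value and summing therefore gives $U(\theta)\le\mathrm{OPT}_1\sum_i\pi_i$.

### D.2 Lower bound

Let $B=\lceil T/q\rceil$ and $n=d=\lfloor T/B\rfloor=\Theta(\min\{q,T\})$. We may assume $n\ge2$. Activity $a$ has rate $\omega_a=1/(qaB)\le1/(aT)$, and $G_a$ is its value of $G$. Set
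$$W_{aa}=1,\qquad W_{ba}=\Big(\frac{b}{n\,a(a+1)}\Big)^{1/q}\quad(b\ne a),\qquad\lambda_a=\frac{1-a/n}{G_a}.$$

Static utility is convex in the rule, so it is maximized at a basis vector. At feature $b$ it is at most
$$1-\frac bn+\frac bn\sum_a\frac1{a(a+1)}\le1 .$$

Now assess feature $a$ in rounds $((a-1)B,aB]$, and feature $n$ in any remaining rounds. Consider activity $a$ and a round $t\in((a-1)B,aB]$. We have $u_t=1$, all $u_i\le1$, and
$$\sum_iq\ln\frac1{u_i}\le T\ln(a(a+1))+B\sum_{b\le n}\ln\frac nb\le T\big(1+\ln(a(a+1))\big).$$
The weighted AM–GM inequality gives
$$\Big(\frac{x_t}{g_t}\Big)^q\ge\exp\Big(-\frac{\omega_a}{g_t}\sum_{i>t}q\ln\frac1{u_i}\Big)\ge1-\frac{1+\ln(a(a+1))}a .$$

Let $\beta=q\omega_a/g_t$. Since $1\le g_t\le1+1/a$, it lies in $\big[\frac1{(a+1)B},\frac1{aB}\big]$, and so $\beta t\le1$. For every round $s$ we have $(g_s/g_t)^q\le\mathrm e^{\beta(t-s)}$. Hence
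$$\frac{G_a}{g_t^q}\le\frac{\mathrm e^{\beta t}}\beta\le\mathrm e(a+1)B .$$
Summing $\lambda_ax_t^q$ over the $B$ rounds of each activity gives
$$\mathrm{OPT}\ge\sum_{a=1}^n\frac{1-a/n}{\mathrm e(a+1)}\Big(1-\frac{1+\ln(a(a+1))}a\Big)_+\ge\frac{\ln n}{\mathrm e}-O(1).$$
Since $\mathrm{OPT}_1\le1$, this proves the lower bound. ∎
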